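\documentclass{article}
\usepackage[centering,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem*{assumption*}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}_{\gamma g}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\linexp}{\operatorname{lin-exp}}
\newcommand{\kp}{k_{\mathrm{p}}}
\newcommand{\ki}{k_{\mathrm{i}}}
\newcommand{\amax}{a_{\max}}
\newcommand{\F}{F_{\mathrm{PGD}}}
\newcommand{\Z}{\mathcal{Z}^{\star}}
\newcommand{\X}{\mathcal{X}^{\star}}
\newcommand{\D}{\mathcal{D}}
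\newcommand{\xs}{x^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\e}{\mathrm{e}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{\bf PI Proximal Gradient Dynamics for Equality-Constrained Composite Optimization: Exact Gain Region and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportional--integral proximal gradient dynamics (PI--PGD) of Centorrino, Rossi, Bullo, and Russo minimizes a composite cost under equality constraints by treating the Lagrange multipliers as control inputs. For affine constraints, these authors proved convergence assuming equal gains, a small proximal parameter, strong convexity, and full row rank. We remove all four restrictions. The PI--PGD converges on every convex problem that has a stationary point, for all positive gains and every proximal parameter, and we determine the exact set of real gains for which convergence is guaranteed. The residual decays as $o(t^{-1/2})$ in general and as $o(t^{-1})$ under strong convexity, and both exponents are optimal in the worst case. We then show that linear--exponential convergence is equivalent to an error bound that involves only the problem data. As a consequence, the PI--PGD is globally exponentially convergent for the strongly convex constrained LASSO, even when the multipliers are not unique. The analysis also covers the forward Euler discretization and, locally, nonlinear constraints.
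\end{abstract}

\section{Introduction}
This paper concerns a feedback method for the composite optimization problem
\begin{equation}
\label{eq:op}
\begin{aligned}
\min_{x\in\R^n}\ & f(x)+g(x)\\
\text{s.t. }\ & h(x)=0,
\end{aligned}
\end{equation}
in which $f\colon\R^n\to\R$ and $h\colon\R^n\to\R^m$ are differentiable. The term $g\colon\R^n\to\R\cup\{+\infty\}$ is any closed proper convex function, such as a regularizer or the indicator of a convex set. Centorrino, Rossi, Bullo, and Russo~\cite{CRBR} let $x$ follow the proximal gradient flow of the Lagrangian, with proximal parameter $\gamma$, while a PI controller with gains $\kp,\ki$ computes the multiplier from the constraint violation. The closed loop is the \emph{proportional--integral proximal gradient dynamics} (PI--PGD).

Their main result~\cite[Theorem~3]{CRBR} treats $h(x)=Ax-b$. It assumes that $f$ is strongly convex and $L$-smooth, that $A$ has full row rank, that $\gamma\le 1/L$, and that $\kp=\ki>0$. It states that every solution converges to a stationary point, and that convergence is linear--exponential \emph{provided} an equilibrium is locally exponentially stable. No rate is given otherwise. Conditions for local exponential stability, sharper bounds, weaker assumptions, and the effect of discretization are listed there as open problems.

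\textit{Literature review:}
PI control of the multipliers was developed for smooth problems in~\cite{CFPR}. It was recently extended to PID control in~\cite{CHBL1,CHBL2}, where the proportional action is identified with an augmentation of the Lagrangian. For differentiable problems,~\cite{CHBL2} proves convergence for all positive gains in the convex case, and local exponential stability for nonlinear equality constraints. These flows have no proximal term. Non-smooth costs are handled by the proximal augmented Lagrangian flows of~\cite{DKJ,OPJ}, which carry an additional multiplier for $g$. For those flows,~\cite{OPJ} proves convergence on convex problems, and semi-global exponential convergence for a class of structured problems when the dual gain is small.

Two older lines of work are closest to our technique. First, without equality constraints, the projected and proximal gradient flows converge for every $\gamma>0$~\cite{Bolte,AA}. Second, when $g$ is an indicator function, a change of variables turns the PI--PGD into a globally projected dynamical system for a monotone variational inequality. Such systems have been analyzed with Fukushima's regularized gap function~\cite{Fuk}; see, e.g.,~\cite{XW,Xia,XF}. For indicator functions, the qualitative part of our convergence theorem therefore overlaps with that literature. Monotonicity alone, however, does not rule out limit cycles~\cite{Liang}. The error bound we use was studied by Luque~\cite{Luque} for the proximal point algorithm.

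\textit{Contributions:}
Let $f$ be $L$-smooth and convex with modulus $\rho\ge0$, let $AA^\top\preceq\amax I_m$, and suppose that a stationary point exists. For every $\gamma>0$ we prove the following.
\begin{enumerate}
\item Every solution converges to a stationary point whenever $\ki>0$ and $\kp>-\rho/\amax$. The residual is $o(t^{-1/2})$. If $\rho>0$, the residual is $o(t^{-1})$ and the primal error is $o(t^{-1/2})$ (Theorem~\ref{thm:main}). To our knowledge, these rates are new even under the hypotheses of~\cite{CRBR}.
\item This gain region cannot be enlarged, and the exponents are optimal in the worst case. For unequal gains the PI--PGD can fail to be weakly contracting in every norm, so the method of~\cite{CRBR} cannot cover the region (Proposition~\ref{pro:sharp}).
\item Linear--exponential convergence, local exponential stability of the set of equilibria, and a parameter-free error bound are equivalent (Theorem~\ref{thm:linexp}). The bound holds when $g$ is piecewise linear-quadratic and $f$ is quadratic or strongly convex, without uniqueness of multipliers or strict complementarity (Corollary~\ref{cor:plq}).
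\item Convergence and the linear--exponential bound persist under forward Euler discretization (Corollary~\ref{cor:euler}). For nonlinear constraints we obtain a local exponential stability result (Corollary~\ref{cor:nonlinear}).
\end{enumerate}
The main tool is a non-quadratic Lyapunov function that is comparable to the squared distance from an equilibrium on the whole state space, and whose dissipation controls the entire vector field.

\section{Mathematical Preliminaries}
Unless stated otherwise, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\dist$ is the Euclidean distance. The Jacobian of $h$ is $Dh$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz.

\paragraph{Convex Analysis and Proximal Operators.}
For the standard facts below, see~\cite{BC,RW}. The Bregman distance of a differentiable convex function $\psi$ is
\[
B_\psi(y,y'):=\psi(y)-\psi(y')-\ip{\nabla\psi(y')}{y-y'}\ge0,
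\]
and $B_\psi(y,y')+B_\psi(y',y)=\ip{\nabla\psi(y)-\nabla\psi(y')}{y-y'}$. If $\psi$ is $L$-smooth, this inner product is at least $\frac1L\norm{\nabla\psi(y)-\nabla\psi(y')}^2$ (co-coercivity), and $B_\psi(y,y')\le\frac L2\norm{y-y'}^2$.

For $\gamma>0$, the point $u=\prox(y)$ is characterized by $(y-u)/\gamma\in\partial g(u)$, and $\prox$ is nonexpansive. From now on,
\[
\psi(y):=\max_{u}\Bigl\{\ip{y}{u}-\tfrac12\norm{u}^2-\gamma g(u)\Bigr\}.
\]
This function is convex and $1$-smooth, with $\nabla\psi=\prox$.

The \emph{Fenchel--Young gap} of a closed proper convex function $\Phi$, with conjugate $\Phi^*$, is
\[
G_\Phi(x,\sigma):=\Phi(x)+\Phi^*(\sigma)-\ip{\sigma}{x}\ge 0 .
\]
It is convex in each argument separately, and it vanishes exactly when $\sigma\in\partial\Phi(x)$.

\begin{thm}[Br{\o}ndsted--Rockafellar~\cite{BR}]
\label{thm:br}
If $G_\Phi(x,\sigma)\le\epsilon$, then there exist $\tilde x$ and $\tilde\sigma\in\partial\Phi(\tilde x)$ with $\norm{\tilde x-x}\le\sqrt\epsilon$ and $\norm{\tilde\sigma-\sigma}\le\sqrt\epsilon$.
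\end{thm}

\paragraph{Error Bounds.}
The following property will characterize exponential convergence.

\begin{definition}[Error bound]
A set-valued map $T$ with $T^{-1}(0)\ne\emptyset$ satisfies the \emph{error bound} if there exist $\kappa>0$ and $\delta\in\left]0,\infty\right]$ such that
\begin{equation}
\label{eq:eb}
\dist\bigl(z,T^{-1}(0)\bigr)\le\kappa\norm{p}\qquad\text{whenever } p\in T(z)\text{ and }\norm{p}\le\delta .
\end{equation}
The error bound is \emph{global} if one can take $\delta=\infty$.
\end{definition}

A set-valued map is \emph{polyhedral} if its graph is a finite union of convex polyhedra. A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of convex polyhedra, on each of which it is a polynomial of degree at most two. The subdifferential of a convex PLQ function is polyhedral~\cite[Proposition~12.30]{RW}.

\begin{thm}[Robinson~\cite{Rob}]
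\label{thm:rob}
Every polyhedral map $T$ with $T^{-1}(0)\ne\emptyset$ satisfies the error bound.
\end{thm}

\subsection{Stability Notions for Dynamical Systems}
Consider $\dot z=F(z)$ with $F$ locally Lipschitz. A closed set $\mathcal Z$ of equilibria is \emph{locally exponentially stable} if there are $K,c,\epsilon>0$ such that $\dist(z(t),\mathcal Z)\le K\e^{-ct}\dist(z(0),\mathcal Z)$ for all $t\ge0$ whenever $\dist(z(0),\mathcal Z)\le\epsilon$. It is \emph{globally} exponentially stable if one can take $\epsilon=\infty$.

For $\ell_0\ge0$ and $c>0$, the solution of $\dot\ell=-c\min\{\ell,1\}$, $\ell(0)=\ell_0$, is
\[
\linexp(t;\ell_0,c):=
\begin{cases}
\ell_0-ct & \text{if } t\le t_{\mathrm{cross}},\\
\min\{\ell_0,1\}\,\e^{-c(t-t_{\mathrm{cross}})} & \text{if } t>t_{\mathrm{cross}},
\end{cases}
\qquad t_{\mathrm{cross}}:=\frac{\max\{\ell_0-1,0\}}{c}.
\]
This is a linear--exponential function in the sense of~\cite{CDGRB}.

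The system is \emph{weakly contracting} in a given norm if the logarithmic norm of $DF(z)$ is nonpositive for almost every $z$. At such points $\norm{\e^{tDF(z)}}\le1$ for all $t\ge0$, in the induced matrix norm.

\section{The Closed Loop in Integrator Coordinates}
A pair $z=(x,\lambda)\in\R^{n+m}$ is a \emph{stationary point} of~\eqref{eq:op} if $0\in\nabla f(x)+\partial g(x)+Dh(x)^\top\lambda$ and $h(x)=0$. Given $\gamma>0$ and real gains $\kp,\ki$, the PI--PGD of~\cite{CRBR} is
\begin{equation}
\label{eq:pipgd}
\begin{cases}
\dot x=-x+\prox\bigl(x-\gamma(\nabla f(x)+Dh(x)^\top\lambda)\bigr),\\
\dot\lambda=\kp Dh(x)\dot x+\ki h(x).
\end{cases}
\end{equation}
Until Section~\ref{sec:nonlinear} we take $h(x)=Ax-b$ and write~\eqref{eq:pipgd} as $\dot z=\F(z)$. The stationary points then form the set $\Z:=T^{-1}(0)$, where $T$ is the \emph{KKT map}
\[
T(x,\lambda):=\bigl(\nabla f(x)+\partial g(x)+A^\top\lambda\bigr)\times\{b-Ax\}.
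\]

As in the smooth case~\cite{CHBL2}, we absorb the proportional action into the augmented cost
\[
\varphi(x):=f(x)+\frac{\kp}{2}\norm{Ax-b}^2 .
\]
To each $z=(x,\lambda)$ we attach the signals
\begin{equation}
\label{eq:signals}
\begin{aligned}
r&:=Ax-b, &\qquad \nu&:=\lambda-\kp r, &\qquad y&:=x-\gamma\bigl(\nabla\varphi(x)+A^\top\nu\bigr),\\
u&:=\prox(y), & v&:=u-x, & w&:=(y-u)/\gamma\in\partial g(u).
\end{aligned}
\end{equation}
Since $\nabla\varphi(x)+A^\top\nu=\nabla f(x)+A^\top\lambda$, we have $\F(z)=(v,\kp Av+\ki r)$. Equivalently,
\begin{equation}
\label{eq:xnu}
\dot x=v,\qquad \dot\nu=\ki r .
\end{equation}
The definitions also give the identity
\begin{equation}
\label{eq:balance}
v/\gamma+\nabla\varphi(x)+A^\top\nu+w=0 .
\end{equation}
We measure stationarity and feasibility together by the \emph{residual} $R(z):=(\norm v^2+\norm r^2)^{1/2}$. The next lemma is a quantitative form of~\cite[Lemma~1]{CRBR}.

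\begin{lem}[Linking the residual and the KKT map]
\label{lem:link}
If $p\in T(z)$, then $R(z)\le\max\{1,\gamma\}\norm p$. Moreover, $R(z)=0$ if and only if $z\in\Z$. In particular, for $\ki\neq0$ the set of equilibria is $\Z$.
\end{lem}
\begin{proof}
Let $p=(p_1,p_2)\in T(z)$. Then $p_2=-r$ and $(y+\gamma p_1-x)/\gamma\in\partial g(x)$. Hence $x=\prox(y+\gamma p_1)$, and nonexpansiveness gives $\norm v\le\gamma\norm{p_1}$. This proves the inequality, and shows that $R=0$ on $\Z$. Conversely, if $R(z)=0$, then $r=0$ and $w\in\partial g(x)$, so~\eqref{eq:balance} gives $0\in T(z)$.
\end{proof}

\section{Convergence of the PI--PGD for Arbitrary Gains}
\label{sec:convergence}
The following hypotheses are used throughout this section.

\begin{assumption*}
For some $L>0$, $\rho\in[0,L]$, and $\amax>0$,
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $f$ is $L$-smooth and $f-\frac\rho2\norm{\cdot}^2$ is convex;
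\item\label{A2} $AA^\top\preceq\amax I_m$ and $\Z\ne\emptyset$.
\end{enumerate}
\end{assumption*}

The value $\rho=0$ is allowed, and $A$ may have any rank. The condition $\Z\neq\emptyset$ is necessary for convergence to a stationary point, and it holds in the setting of~\cite[Theorem~3]{CRBR}. Under~\ref{A1}--\ref{A2}, the map $T$ is maximal monotone and $\Z$ is the set of saddle points of the Lagrangian. Hence $\Z=\X\times\Lambda^\star$, where the sets $\X$ of minimizers and $\Lambda^\star$ of multipliers are closed and convex. We write $d(z):=\dist(z,\Z)$.

We consider any parameters satisfying
\begin{equation}
\label{eq:gains}
\gamma>0,\qquad \ki>0,\qquad \beta:=\kp+\frac{\rho}{\amax}>0 .
\end{equation}
Let $\rho':=\min\{\rho,\beta\amax\}$, which is positive if $\rho$ is. For all $x,x'$, the inner product below is at least $\rho\norm{x-x'}^2+\kp\norm{A(x-x')}^2$, so
\begin{equation}
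\label{eq:mono}
\ip{\nabla\varphi(x)-\nabla\varphi(x')}{x-x'}\ge\max\bigl\{\beta\norm{A(x-x')}^2,\ \rho'\norm{x-x'}^2\bigr\}.
\end{equation}
In particular, $\varphi$ is convex.

We call a constant \emph{structural} if it depends only on $\gamma,\kp,\ki,\rho,L,\amax$. Such a constant is independent of $g$, $b$, and the dimensions. The letter $C$ denotes positive structural constants, which may change from line to line. The letters $K$ and $c$ denote positive constants that may also depend on the problem, but not on the initial condition or on the choice of a point in $\Z$. The signals~\eqref{eq:signals} and the vector field $\F$ are $C$-Lipschitz functions of $z$, so solutions are unique and exist for all $t\ge0$.

Fix $\zs=(\xs,\ls)\in\Z$, which we call the \emph{anchor}. Let $y^\star,w^\star$ be the values of $y,w$ at $\zs$, and set
\[
e:=x-\xs,\qquad \eta:=\nu-\ls,\qquad q:=\nabla\varphi(x)-\nabla\varphi(\xs).
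\]
Then $r=Ae$ and $u-\xs=e+v$. Since $w\in\partial g(u)$ and $w^\star\in\partial g(\xs)$, the quantities
\[
S_1:=g(u)-g(\xs)-\ip{w^\star}{u-\xs},\qquad S_2:=g(\xs)-g(u)-\ip{w}{\xs-u}
\]
are finite and nonnegative. By~\eqref{eq:balance} at $z$ and at $\zs$, their sum is
\begin{equation}
\label{eq:S}
S:=S_1+S_2=\ip{w-w^\star}{u-\xs}=-\ip{v/\gamma+q+A^\top\eta}{e+v}.
\end{equation}
With $\theta:=\ki/\beta$, define
\begin{equation}
\label{eq:VW}
\begin{aligned}
V&:=\frac1\gamma B_\psi(y,y^\star)+\ip qe+\frac1{2\ki}\norm{\eta+\ki r}^2,\\
W&:=\frac1{2\gamma}\norm e^2+B_\varphi(x,\xs)-\frac{\ki}2\norm r^2+\frac1{2\ki}\norm{\eta+\ki r}^2,\\
E&:=W+\theta V,\qquad\qquad \D:=S+\ip qe+\frac1\gamma\norm v^2 .
\end{aligned}
\end{equation}
Each of the three terms of $\D$ is nonnegative. The next lemma takes the place of the weak contractivity used in~\cite{CRBR}.

\begin{lem}[A Lyapunov function for all gains]
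\label{lem:lyap}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:gains}. There are structural constants $C_0,\tau_0>0$ such that, for every anchor $\zs\in\Z$:
\begin{enumerate}
\item\label{ly1} $C_0^{-1}\norm{z-\zs}^2\le E(z)\le C_0\norm{z-\zs}^2$ and $R(z)^2\le C_0\D(z)$ for all $z$;
\item\label{ly2} along every solution, $E$ is locally Lipschitz in time and $\dot E\le-\D$ almost everywhere;
\item\label{ly3} $E\bigl(z+\tau\F(z)\bigr)\le E(z)-\frac\tau2\D(z)$ for all $z$ and all $\tau\in\left]0,\tau_0\right]$.
\end{enumerate}
\end{lem}
\begin{proof}
\ref{ly1} By~\eqref{eq:mono},
\begin{equation}
\label{eq:theta}
\theta\ip qe\ge\ki\norm r^2 .
\end{equation}
This gives $R^2\le C\D$ and $E\ge\frac1{2\gamma}\norm e^2+\frac1{2\ki}\norm{\eta+\ki r}^2$. The lower bound on $E$ follows because $\lambda-\ls=(\eta+\ki r)+(\kp-\ki)Ae$. The upper bound follows from the smoothness of $\psi$ and $\varphi$ and the Lipschitz continuity of the signals.

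\ref{ly2} Along a solution, all signals are locally Lipschitz in time. At any time at which $q$ is differentiable, taking difference quotients in~\eqref{eq:mono} gives
\begin{equation}
\label{eq:qdot}
\ip{\dot q}{v}\ge\rho'\norm v^2\ge0 .
\end{equation}
By~\eqref{eq:xnu}, $\dot y=v-\gamma\dot q-\gamma\ki A^\top r$ and $\frac{d}{dt}(\eta+\ki r)=\ki A(e+v)$. Also $\nabla\psi(y)-\nabla\psi(y^\star)=e+v$. Using~\eqref{eq:S}, we obtain
\begin{align*}
\dot V&=\ip{e+v}{v/\gamma-\dot q-\ki A^\top r}+\ip{\dot q}{e}+\ip qv+\ip{A^\top\eta+\ki A^\top r}{e+v}\\
&=-S-\ip qe-\ip{\dot q}{v},\\
\dot W&=\ip ev/\gamma+\ip qv-\ki\ip{r}{Av}+\ip{A^\top\eta+\ki A^\top r}{e+v}\\
&=-S-\ip qe-\norm v^2/\gamma+\ki\norm r^2 .
\end{align*}
Therefore, by~\eqref{eq:theta} and~\eqref{eq:qdot},
\[
\dot E=-\D-\theta S-\theta\ip{\dot q}{v}-\bigl(\theta\ip qe-\ki\norm r^2\bigr)\le-\D .
\]

\ref{ly3} Regard the formula for $E$ in~\eqref{eq:VW} as a function $\tilde E$ of four independent variables $(x,\nu,q,y)$, with $e,r,\eta$ affine in $(x,\nu)$. This function is $C$-smooth. Let $\xi$ be any vector with $\ip\xi v\ge0$. The computation in~\ref{ly2}, with $\xi$ in place of $\dot q$, shows that at the point corresponding to $z$ the derivative of $\tilde E$ in the direction
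\[
\bigl(v,\ \ki r,\ \xi,\ v-\gamma\xi-\gamma\ki A^\top r\bigr)
\]
is at most $-\D(z)$. Replacing $z$ by $z+\tau\F(z)$ moves $(x,\nu,q,y)$ by exactly $\tau$ times this direction, with $\xi=(\nabla\varphi(x+\tau v)-\nabla\varphi(x))/\tau$. This $\xi$ satisfies $\ip\xi v\ge0$ and $\norm\xi\le C\norm v$. Hence
\[
E(z+\tau\F(z))\le E(z)-\tau\D(z)+C\tau^2R(z)^2,
\]
and the claim follows from $R^2\le C_0\D$.
\end{proof}

\begin{rem}[Origin of the two components]
The first two terms of $W$ form the energy used for unconstrained flows in~\cite{Bolte,AA}. For $x\in\operatorname{dom}g$, the function $V$ equals a weighted squared distance plus a regularized gap function, as in the analysis of projected systems~\cite{Fuk,XW}, minus $g(x)-g(\xs)-\ip{w^\star}{e}$. The subtraction cancels $g(x)$, and this is why $V$ is finite and quadratically bounded everywhere. In the language of absolute stability, $V$ corresponds to a non-causal multiplier of Zames--Falb type~\cite{ZF}.
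\end{rem}

We can now prove the main result.

\begin{thm}[Global convergence and rates]
\label{thm:main}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:gains}. Let $z(t)=(x(t),\lambda(t))$ be any solution of the PI--PGD and let $d_0:=d(z(0))$. Then
\begin{enumerate}
\item\label{m1} $z(t)$ converges to a point $\bar z\in\Z$, and $\norm{z(t)-\bar z}\le C\,d(z(s))$ for all $t\ge s\ge0$;
\item\label{m2} $R(z(t))\le Cd_0/\sqrt t$ for all $t>0$, and $R(z(t))=o(t^{-1/2})$ as $t\to\infty$;
\item\label{m3} if $\rho>0$ and $\xs$ is the unique minimizer, then for all $t>0$
\[
R(z(t))\le\frac{Cd_0}{t},\qquad \norm{x(t)-\xs}\le\frac{Cd_0}{\sqrt t},
\]
and the left-hand sides are $o(t^{-1})$ and $o(t^{-1/2})$, respectively.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Step 1: convergence.}
By Lemma~\ref{lem:lyap}, for every $\zs\in\Z$ and $t\ge s\ge0$,
\begin{equation}
\label{eq:fejer}
\norm{z(t)-\zs}\le C_0\norm{z(s)-\zs},\qquad \int_0^\infty\D\,dt\le C_0\norm{z(0)-\zs}^2 .
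\end{equation}
Thus $z(\cdot)$ is bounded and $R(z(\cdot))^2$ is integrable. We can therefore find $t_j\to\infty$ such that $R(z(t_j))\to0$ and $z(t_j)$ converges to some $\bar z$. By Lemma~\ref{lem:link}, $\bar z\in\Z$. Taking $\zs=\bar z$ and $s=t_j$ in~\eqref{eq:fejer} shows that $z(t)\to\bar z$. Taking instead for $\zs$ the projection of $z(s)$ onto $\Z$ shows that both $z(t)$ and $\bar z$ lie within $C_0d(z(s))$ of that projection. This proves~\ref{m1}.

In the rest of the proof the anchor is the projection of $z(0)$ onto $\Z$. Then $\norm{z(t)-\zs}\le Cd_0$ and $\int_0^\infty\D\,dt\le Cd_0^2$.

\textbf{Step 2: a nonincreasing majorant of the residual.}
We use a regularized gap function in which $g(x)$, which may be infinite, is replaced by a filtered version $\zeta$ of $g(u)$. First note that
\[
\ip{w(s)}{u(t)-u(s)}\le g(u(t))-g(u(s))\le\ip{w(t)}{u(t)-u(s)} .
\]
Hence $g(u(\cdot))$ is locally Lipschitz, with derivative $\ip{w}{\dot u}$ almost everywhere. Let
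\[
M:=\norm{v(0)}\,\sup_{t\ge0}\norm{w(t)-w(0)}\le Cd_0^2,
\]
and define $\zeta$ and $H$ by
\[
\dot\zeta=g(u)-\zeta,\qquad \zeta(0)=g(u(0))-\ip{w(0)}{v(0)}+M,\qquad H:=\zeta-g(u)+\ip wv .
\]
In particular, $H(0)=M$.

We claim that $H\ge0$. Fix $t$ and consider the affine minorant $g_t(x'):=g(u(t))+\ip{w(t)}{x'-u(t)}$ of $g$. The function $\chi(s):=\zeta(s)-g_t(x(s))$ satisfies
\[
\chi'(s)+\chi(s)=g(u(s))-g_t(u(s))\ge0,\qquad \chi(0)\ge M+\ip{w(t)-w(0)}{v(0)}\ge0 .
\]
Therefore $H(t)=\chi(t)\ge0$, as claimed.

Since $\dot u=v+\dot v$, we have $\dot H=-H+\ip{\dot w}{v}$. Differentiating~\eqref{eq:balance} gives $\dot w=-\dot v/\gamma-\dot q-\ki A^\top r$. Using $\dot r=Av$ and~\eqref{eq:qdot}, we find that, almost everywhere,
\begin{equation}
\label{eq:N}
N:=H+\frac1{2\gamma}\norm v^2+\frac{\ki}2\norm r^2\qquad\text{satisfies}\qquad \dot N=-H-\ip{\dot q}{v}\le-H-\rho'\norm v^2 .
\end{equation}
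So $N$ is nonincreasing, $R^2\le CN$, and $\int_0^\infty H\,dt\le N(0)\le Cd_0^2$. Because $N\le H+C\D$, it follows that $\int_0^\infty N\,dt\le Cd_0^2$. The inequality $\frac t2N(t)\le\int_{t/2}^tN(s)\,ds$ now gives both claims in~\ref{m2}.

\textbf{Step 3: the strongly convex case.}
Let $\rho>0$, so that $\rho'>0$. By~\eqref{eq:N}, $\int_s^\infty(H+\rho'\norm v^2)\,dt\le N(s)$. Integrating in $s$ gives
\begin{equation}
\label{eq:weighted}
\int_0^\infty t\,\bigl(H+\rho'\norm v^2\bigr)\,dt\le Cd_0^2 .
\end{equation}
To obtain the same estimate for $\norm r^2$, consider
\[
\Pi:=\varphi(x)+\zeta+\ip\nu r-\varphi(\xs)-g(\xs).
\]
Using~\eqref{eq:xnu}, \eqref{eq:balance}, and the definition of $H$, we get the two identities
\[
\dot\Pi=\ki\norm r^2-\frac1\gamma\norm v^2-H,\qquad\qquad
\Pi=H-\frac1\gamma\ip ve-B_\varphi(\xs,x)-S_2 .
\]
Both $\rho'\norm e^2$ and $B_\varphi(\xs,x)$ are at most $\ip qe$, so the second identity gives $|\Pi|\le H+C\D$. Hence $\int_0^\infty|\Pi|\,dt\le Cd_0^2$, and there are $t_j\to\infty$ with $t_j\Pi(t_j)\to0$. Multiplying the first identity by $t$ and integrating by parts,
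\[
\ki\int_0^{t_j}t\norm r^2\,dt=t_j\Pi(t_j)-\int_0^{t_j}\Pi\,dt+\int_0^{t_j}t\Bigl(\frac1\gamma\norm v^2+H\Bigr)dt .
\]
Letting $j\to\infty$ and using~\eqref{eq:weighted}, we conclude that $\int_0^\infty tN\,dt\le Cd_0^2$. The claims on $R$ follow from $\frac38t^2N(t)\le\int_{t/2}^t sN(s)\,ds$. Finally, by~\eqref{eq:mono} and~\eqref{eq:S},
\[
\rho'\norm e^2\le S+\ip qe=-\frac1\gamma\ip{v}{e+v}-\ip qv-\ip{\eta}{r+Av}\le Cd_0\,R,
\]
which gives the claims on $\norm{x(t)-\xs}$.
\end{proof}

The next result shows that the gain region and the exponents in Theorem~\ref{thm:main} are best possible, and that contractivity in a norm does not account for the theorem.

\begin{pro}[Sharpness]
\label{pro:sharp}
\leavevmode
\begin{enumerate}
\item\label{s1} Fix $\gamma>0$ and $\rho,L,\amax$. If $\ki\le0$ or $\kp\le-\rho/\amax$, then some problem satisfying~\ref{A1}--\ref{A2} has a PI--PGD solution that does not converge to $\Z$.
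\item\label{s2} Fix $\rho,L,\amax$ and parameters satisfying~\eqref{eq:gains}. There is a structural $c_0>0$ such that, for each sufficiently large $t$, some problem satisfying~\ref{A1}--\ref{A2} has a PI--PGD solution with $d_0=1$ and
\[
R(z(t))\ge\frac{c_0}{\sqrt t}\quad\text{if }\rho=0,\qquad\qquad
R(z(t))\ge\frac{c_0}{t}\ \text{ and }\ \norm{x(t)-\xs}\ge\frac{c_0}{\sqrt t}\quad\text{if }\rho>0 .
\]
\item\label{s3} Let $n=m=1$, $f(x)=x^2/2$, $g(x)=|x|$, $h(x)=x$, $\gamma=\kp=1$, and $\ki=10$. Then the PI--PGD is not weakly contracting in any norm on $\R^2$.
\end{enumerate}
\end{pro}
\begin{proof}
For~\ref{s1} and~\ref{s2}, take $n=m=1$, $f(x)=\rho x^2/2$, $g=0$, and $h(x)=ax$ with $0<a\le\sqrt{\amax}$. Then $\Z=\{0\}$, and the dynamics is linear, with characteristic polynomial
\[
s^2+\gamma(\rho+\kp a^2)s+\gamma\ki a^2 .
\]
For $a^2=\amax$, this polynomial is Hurwitz only if $\ki>0$ and $\kp>-\rho/\amax$. This proves~\ref{s1}.

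For~\ref{s2}, fix a large $t$ and take $a=t^{-1/2}$ and $z(0)=(0,1)$, so that $v(0)=-\gamma a$. If $\rho=0$, then $\kp>0$, and $N=v^2/(2\gamma)+\ki r^2/2$ satisfies $\dot N=-\kp a^2v^2\ge-2\gamma\kp a^2N$. Hence $tN(t)\ge\frac\gamma2\e^{-2\gamma\kp}$. If $\rho>0$, then for small $a$ the roots $-s_1,-s_2$ are real, with $s_1/a^2\to\ki/\rho$ and $s_2\to\gamma\rho$ as $a\to0$. Since $x(t)=-\gamma a(\e^{-s_1t}-\e^{-s_2t})/(s_2-s_1)$, we get
\[
\sqrt t\,|x(t)|=t\,|r(t)|\to\rho^{-1}\e^{-\ki/\rho}\qquad\text{as }t\to\infty .
\]

For~\ref{s3}, note that $y=-\lambda$. In the linear coordinates $(x,\nu)$, the Jacobian on the open sets $\{|\lambda|<1\}$ and $\{|\lambda|>1\}$ equals, respectively,
\[
J_0=\begin{bmatrix}-1&0\\10&0\end{bmatrix}\qquad\text{and}\qquad J_1=\begin{bmatrix}-2&-1\\10&0\end{bmatrix}.
\]
Weak contractivity would make all the matrices $\e^{tJ_0},\e^{tJ_1}$, $t\ge0$, nonexpansive in one norm. The eigenvalues of $J_1$ are $-1\pm3\mathrm i$, so $\e^{\pi J_1/6}=\frac13\e^{-\pi/6}(J_1+I_2)$. This matrix maps $(0,1)$ to $\frac13\e^{-\pi/6}(-1,1)$. The matrix $\lim_{t\to\infty}\e^{tJ_0}$ maps $(x,\nu)$ to $(0,\nu+10x)$. The product of the two thus has the eigenvalue $-3\e^{-\pi/6}<-1$, a contradiction.
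\end{proof}

We turn to exponential convergence. The linear phase of a linear--exponential bound requires dissipation that grows with the distance from $\Z$. The next lemma derives this growth from the error bound, uniformly in the anchor.

\begin{lem}[Growth of the dissipation]
\label{lem:growth}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:gains}. If $T$ satisfies the error bound, then there is $c>0$ such that $\D(z)\ge c\min\{d(z)^2,d(z)\}$ for all $z$ and all anchors $\zs\in\Z$. If the error bound is global, then $\D(z)\ge c\,d(z)^2$.
\end{lem}
\begin{proof}
Let $\Phi:=f+g$ and
\[
\Gamma(x',\lambda',\sigma'):=G_\Phi(x',\sigma')+\norm{\sigma'+A^\top\lambda'}^2+\norm{Ax'-b}^2 .
\]
This function is convex in $x'$ for fixed $(\lambda',\sigma')$, and convex in $(\lambda',\sigma')$ for fixed $x'$. Suppose that $\Gamma(x',\lambda',\sigma')\le\epsilon$. By Theorem~\ref{thm:br}, there are $\tilde x$ and $p\in T(\tilde x,\lambda')$ with $\norm{\tilde x-x'}\le\sqrt\epsilon$ and $\norm p\le C_1\sqrt\epsilon$, where $C_1:=3+\sqrt{\amax}$. With $\epsilon_0:=(\delta/C_1)^2$ and $K_1:=1+\kappa C_1$, the error bound~\eqref{eq:eb} therefore yields
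\begin{equation}
\label{eq:Gamma}
\Gamma(x',\lambda',\sigma')\le\epsilon\le\epsilon_0\quad\Longrightarrow\quad d(x',\lambda')\le K_1\sqrt\epsilon .
\end{equation}

Now fix $z$ and $\zs$, and put
\[
\sigma:=\nabla f(x)+w=-A^\top\lambda-v/\gamma,\qquad \sigma^\star:=\nabla f(\xs)+w^\star=-A^\top\ls .
\]
Let $\Delta:=\ip{\nabla f(x)-\nabla f(\xs)}{e}=\ip qe-\kp\norm r^2$, so that $0\le\Delta\le C\D$. Since $\sigma^\star\in\partial\Phi(\xs)$, smoothness and co-coercivity give
\begin{align*}
G_\Phi(u,\sigma^\star)=B_f(u,\xs)+S_1&\le B_f(x,\xs)+\ip{\nabla f(x)-\nabla f(\xs)}{v}+\tfrac L2\norm v^2+S_1\\
&\le\Delta+\sqrt{L\Delta}\,\norm v+\tfrac L2\norm v^2+S_1\le C\D .
\end{align*}
The affine function $x'\mapsto f(x)+\ip{\nabla f(x)}{x'-x}+g(u)+\ip{w}{x'-u}$ is a minorant of $\Phi$ with slope $\sigma$. Comparing it with $\Phi$ at $\xs$ gives
\[
G_\Phi(\xs,\sigma)\le B_f(\xs,x)+S_2\le\Delta+S_2\le C\D .
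\]
Since $Au-b=r+Av$ and $\sigma+A^\top\lambda=-v/\gamma$, there is a structural constant $C_2$ with
\[
\Gamma(u,\ls,\sigma^\star)\le C_2\D,\qquad \Gamma(\xs,\lambda,\sigma)\le C_2\D .
\]

Let $\hat x$ be the projection of $u$ onto $\X$, and $\hat\lambda$ that of $\lambda$ onto $\Lambda^\star$. Because $\Z=\X\times\Lambda^\star$, the function $\Gamma$ vanishes at $(\hat x,\ls,\sigma^\star)$ and at $(\xs,\hat\lambda,-A^\top\hat\lambda)$. Set $\omega:=\min\{1,\epsilon_0/(C_2\D)\}$, with $\omega=1$ if $\D=0$. By separate convexity, $\Gamma\le\omega C_2\D\le\epsilon_0$ at the two points
\[
\bigl(\hat x+\omega(u-\hat x),\ \ls,\ \sigma^\star\bigr)\qquad\text{and}\qquad
\bigl(\xs,\ \hat\lambda+\omega(\lambda-\hat\lambda),\ \omega\sigma-(1-\omega)A^\top\hat\lambda\bigr).
\]
Their $(x',\lambda')$ components lie at distances $\omega\dist(u,\X)$ and $\omega\dist(\lambda,\Lambda^\star)$ from $\Z$. Applying~\eqref{eq:Gamma} to both points,
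\[
d(z)\le\norm v+\dist(u,\X)+\dist(\lambda,\Lambda^\star)\le\sqrt{\gamma\D}+2K_1\sqrt{C_2\D/\omega}\le K\max\{\sqrt{\D},\D\}.
\]
This is the first claim. If $\delta=\infty$, then $\omega=1$ and $d(z)\le K\sqrt{\D}$.
\end{proof}

\begin{thm}[Characterization of linear--exponential convergence]
\label{thm:linexp}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:gains}, and use the notation of Theorem~\ref{thm:main}. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{ea} the KKT map $T$ satisfies the error bound;
\item\label{eb} $\Z$ is locally exponentially stable for the PI--PGD;
\item\label{ec} there are $K,c>0$ such that every solution satisfies $\norm{z(t)-\bar z}\le\linexp(t;Kd_0,c)$ for all $t\ge0$.
\end{enumerate}
Moreover, $\Z$ is globally exponentially stable if and only if the error bound is global. In that case every solution satisfies $\norm{z(t)-\bar z}\le Kd_0\e^{-ct}$.
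\end{thm}
\begin{proof}
\ref{ea}$\Rightarrow$\ref{ec}. Take the limit $\bar z$ as the anchor and let $\ell(t):=\sqrt{C_0E(z(t))}$. By Lemma~\ref{lem:lyap}\ref{ly1} and Theorem~\ref{thm:main}\ref{m1},
\[
\norm{z(t)-\bar z}\le\ell(t)\le C\,d(z(t)).
\]
Lemmas~\ref{lem:lyap}\ref{ly2} and~\ref{lem:growth} then give $\frac d{dt}\ell^2\le-2c\min\{\ell^2,\ell\}$ almost everywhere, with $c$ independent of the solution. Thus $\dot\ell\le-c\min\{\ell,1\}$ as long as $\ell>0$, and~\ref{ec} follows by comparison. If the error bound is global, the same argument gives $\dot\ell\le-c\ell$.

\ref{ec}$\Rightarrow$\ref{eb}. If $d_0\le1/K$, the bound in~\ref{ec} equals $Kd_0\e^{-ct}$.

\ref{eb}$\Rightarrow$\ref{ea}. Let $K,c,\epsilon$ be the stability constants and choose $t_1$ with $K\e^{-ct_1}\le\frac12$. Let $d(z_0)\le\epsilon$ and $p\in T(z_0)$, and consider the solution starting from $z_0$. By Gr\"onwall's inequality and Lemma~\ref{lem:link},
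\[
\tfrac12 d(z_0)\le d(z_0)-d(z(t_1))\le\norm{z(t_1)-z_0}\le t_1\e^{Ct_1}\norm{\F(z_0)}\le Ct_1\e^{Ct_1}\norm p .
\]
If $\epsilon=\infty$, this is the global error bound. Otherwise,~\ref{ea} follows from Lemma~\ref{lem:local} in the Appendix.
\end{proof}

\begin{rem}[Independence of the tuning]
Condition~\ref{ea} does not involve $\gamma$, $\kp$, or $\ki$. Hence local exponential stability for one choice of parameters in~\eqref{eq:gains} implies linear--exponential convergence for all of them. The hypothesis of~\cite[Theorem~3(ii)]{CRBR} is the case of~\ref{eb} in which $\Z$ is a single point, since a locally exponentially stable equilibrium is isolated and $\Z$ is convex.
\end{rem}

The same Lyapunov function applies in discrete time.

\begin{cor}[Forward Euler discretization]
\label{cor:euler}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:gains}, and let $0<\tau\le\tau_0$, with $\tau_0$ as in Lemma~\ref{lem:lyap}. For every $z_0$, the iterates $z_{k+1}=z_k+\tau\F(z_k)$ converge to a point $\bar z\in\Z$. If $T$ satisfies the error bound, then $\norm{z_k-\bar z}\le\linexp(k\tau;Kd(z_0),c)$. If the bound is global, then $\norm{z_k-\bar z}\le Kd(z_0)\e^{-ck\tau}$.
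\end{cor}
\begin{proof}
By Lemma~\ref{lem:lyap}, $\sum_kR(z_k)^2<\infty$, and $\norm{z_k-\zs}\le C_0\norm{z_j-\zs}$ for all $k\ge j$ and $\zs\in\Z$. As in Step~1 of the proof of Theorem~\ref{thm:main}, it follows that $z_k\to\bar z\in\Z$ and $\norm{z_k-\bar z}\le Cd(z_k)$. Take the anchor $\bar z$ and set $\ell_k:=\sqrt{C_0E(z_k)}$. Under the error bound, Lemmas~\ref{lem:lyap}\ref{ly3} and~\ref{lem:growth} give $\ell_{k+1}^2\le\ell_k^2-2c\tau\ell_k\min\{\ell_k,1\}$, and hence $\ell_{k+1}\le\ell_k-c\tau\min\{\ell_k,1\}$. The piecewise affine function with $\ell(k\tau)=\ell_k$ is nonincreasing, so it satisfies $\dot\ell\le-c\min\{\ell,1\}$ almost everywhere. We conclude by comparison. In the global case, replace $\min\{\ell,1\}$ by $\ell$ throughout.
\end{proof}

\section{Examples and Applications}
We apply the results to the two classes of problems that~\cite{CRBR} explores numerically: LASSO-type problems with affine constraints, and their counterparts with nonlinear constraints.

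\subsection{Piecewise Linear-Quadratic Terms and the Constrained LASSO}
The next result gives conditions for exponential convergence that can be read directly from $f$ and $g$.

\begin{cor}[Explicit conditions]
\label{cor:plq}
Assume~\ref{A1}, \ref{A2}, and~\eqref{eq:gains}, and let $g$ be PLQ.
\begin{enumerate}
\item\label{p1} If $f$ is PLQ or $\rho>0$, then statements~\ref{ea}--\ref{ec} of Theorem~\ref{thm:linexp} hold.
\item\label{p2} If $\rho>0$ and $g$ is Lipschitz on $\R^n$, then every solution satisfies $\norm{z(t)-\bar z}\le Kd_0\e^{-ct}$.
\end{enumerate}
\end{cor}
\begin{proof}
\ref{p1} If $f$ is PLQ, then $T$ is polyhedral and Theorem~\ref{thm:rob} applies. Suppose instead that $\rho>0$, and let $\xs$ be the minimizer. Let $T_0$ be the KKT map obtained by replacing $f$ with $f_0(x):=\ip{\nabla f(\xs)}{x}+\frac12\norm{x-\xs}^2$. Since $f_0$ is strongly convex and $\nabla f_0(\xs)=\nabla f(\xs)$, we have $T_0^{-1}(0)=\Z$. By Theorem~\ref{thm:rob}, $T_0$ satisfies the error bound, say with constants $\kappa_0,\delta_0$.

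Let $p\in T(z)$ and let $\hat z$ be the projection of $z$ onto $\Z$. Strong convexity gives $\rho\norm{x-\xs}^2\le\ip{p}{z-\hat z}\le\norm p\,d(z)$. Hence the vector $p_0:=p+(\nabla f_0(x)-\nabla f(x),0)\in T_0(z)$ satisfies
\[
\norm{p_0}\le\norm p+(L+1)\sqrt{\norm p\,d(z)/\rho}.
\]
If $\norm p$ and $d(z)$ are small enough, then $\norm{p_0}\le\delta_0$, and Young's inequality gives
\[
d(z)\le\kappa_0\norm{p_0}\le\Bigl(\kappa_0+\frac{\kappa_0^2(L+1)^2}{2\rho}\Bigr)\norm p+\frac12d(z).
\]
By Lemma~\ref{lem:local}, $T$ satisfies the error bound.

\ref{p2} By~\ref{p1}, the bound~\eqref{eq:eb} holds for some finite $\delta>0$. We show that it is global. Let $g$ be $L_g$-Lipschitz, let $p\in T(z)$ with $\norm p>\delta$, and put $P:=\norm p+2L_g\le(1+2L_g/\delta)\norm p$. Since $\Lambda^\star+\ker A^\top=\Lambda^\star$, we can choose $\zs\in\Z$ with $\lambda-\ls\perp\ker A^\top$. Subgradients of $g$ have norm at most $L_g$, so
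\[
\norm{\nabla f(x)-\nabla f(\xs)+A^\top(\lambda-\ls)}\le P,\qquad \norm{Ae}\le P .
\]
The matrix $A^\top$ is injective on $(\ker A^\top)^\perp$, so the first inequality gives $\norm{\lambda-\ls}\le K(P+\norm e)$. Taking the inner product of the vector in that inequality with $e$ gives $\rho\norm e^2\le P\norm e+P\norm{\lambda-\ls}$. These two estimates imply $\norm{z-\zs}\le KP$. The error bound is therefore global, and Theorem~\ref{thm:linexp} applies.
\end{proof}

Consider the constrained LASSO
\[
\min_{x\in\R^n}\ \tfrac12x^\top Qx+\alpha\norm x_1\qquad\text{s.t. }Ax=b,
\]
with $\alpha>0$, $Q\succeq0$, and $b$ in the range of $A$. The cost is finite and coercive, so $\Z\ne\emptyset$. If $Q\succ0$, as in~\cite[Section~5.1]{CRBR}, then the PI--PGD converges \emph{globally exponentially} for all $\gamma,\kp,\ki>0$, whatever the rank of $A$. If $Q$ is singular, which includes basis pursuit ($Q=0$), convergence is linear--exponential.

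\begin{rem}[The linear phase cannot always be removed]
Let $n=m=1$, $f(x)=x^2/2$, $h(x)=x$, and let $g$ be the indicator of $[-1,1]$. Then $\Z=\{0\}$ and Corollary~\ref{cor:plq}\ref{p1} applies. If $x(0)=0$, then $|x(t)|\le1$ for all $t$, so $|\lambda(t)|\ge|\lambda(0)|-|\kp|-\ki t$. The time needed to approach $\Z$ thus grows linearly with $d_0$.
\end{rem}

\subsection{Nonlinear Equality Constraints}
\label{sec:nonlinear}
We now return to~\eqref{eq:pipgd} with nonlinear $h$ and possibly nonconvex $f$. The vector field need not be differentiable at an equilibrium. We therefore linearize only the smooth data and keep the proximal operator unchanged.

\begin{cor}[Local exponential stability for nonlinear constraints]
\label{cor:nonlinear}
Let $f$ and $h$ be of class $C^2$, and let $g$ be convex and PLQ. Let $\zs=(\xs,\ls)$ be a stationary point of~\eqref{eq:op} such that $\ls$ is the only multiplier associated with $\xs$. Set $A:=Dh(\xs)$ and $Q:=\nabla^2\bigl(f+\ip{\ls}{h}\bigr)(\xs)$, and suppose that $Q+k_0A^\top A\succ0$ for some $k_0\in\R$. Then $\zs$ is locally exponentially stable for~\eqref{eq:pipgd} for all $\gamma>0$, $\ki>0$, and $\kp\ge k_0$.
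\end{cor}
\begin{proof}
With $e=x-\xs$, consider the model problem
\[
\min_x\ \ip{\nabla f(\xs)}{e}+\tfrac12e^\top(Q+k_0A^\top A)e+g(x)\qquad\text{s.t. }Ae=0 .
\]
It is strongly convex, and $\zs$ is its only stationary point. The gains $(\kp-k_0,\ki)$ satisfy~\eqref{eq:gains} for this problem. By Corollary~\ref{cor:plq}, $\zs$ is locally exponentially stable for the corresponding PI--PGD. Denote its state by $(x,\tilde\lambda)$. In the variables $x$ and $\lambda:=\tilde\lambda+k_0Ae$, this system reads
\begin{equation}
\label{eq:model}
\dot x=-x+\prox\bigl(x-\gamma(\nabla f(\xs)+Qe+A^\top\lambda)\bigr),\qquad \dot\lambda=\kp A\dot x+\ki Ae .
\end{equation}

The vector fields of~\eqref{eq:pipgd} and~\eqref{eq:model} are Lipschitz near $\zs$ and vanish there. As $z\to\zs$, we have $h(x)=Ae+o(\norm e)$, $Dh(x)\to A$, and
\[
\nabla f(x)+Dh(x)^\top\lambda=\nabla f(\xs)+Qe+A^\top\lambda+o(\norm{z-\zs}).
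\]
Since $\prox$ is nonexpansive, the two vector fields differ by $o(\norm{z-\zs})$.

Choose $t_1$ such that, near $\zs$, the time-$t_1$ map of~\eqref{eq:model} reduces the distance to $\zs$ by a factor of at least four. By Gr\"onwall's inequality, the solutions of the two systems from a common point $z_0$ stay within $O(\norm{z_0-\zs})$ of $\zs$ on $[0,t_1]$, and differ there by $o(\norm{z_0-\zs})$. On a small ball around $\zs$, the time-$t_1$ map of~\eqref{eq:pipgd} therefore at least halves the distance to $\zs$. Iterating this map proves the claim.
\end{proof}

By Finsler's lemma, a suitable $k_0$ exists exactly when $Q$ is positive definite on $\ker A$. If $Q\succ0$, the corollary covers all positive gains. Neither differentiability of $g$ at $\xs$ nor strict complementarity is required.

\section{Discussion and Conclusions}
For convex problems with affine constraints, the PI--PGD needs no tuning to converge: every $\gamma>0$ is admissible, and the gains that work on all problems satisfying~\ref{A1}--\ref{A2} are exactly those with $\ki>0$ and $\kp>-\rho/\amax$. On this region we obtained rates with optimal exponents, a necessary and sufficient condition for linear--exponential convergence, and a convergent explicit discretization.

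Several questions remain. We have not optimized the constants or the step size $\tau_0$, so the results do not identify the fastest gains. The instances in Proposition~\ref{pro:sharp}\ref{s2} depend on the time horizon, so they show optimality of the uniform bounds and do not determine the slowest decay on a single fixed problem. Finally, Corollary~\ref{cor:nonlinear} is local, and we do not address global convergence under nonlinear constraints.

\appendix
\section{Instrumental Result}
For maximal monotone maps, it is enough to check the error bound near the zero set. This fact is used in the proofs of Theorem~\ref{thm:linexp} and Corollary~\ref{cor:plq}.

\begin{lem}[Localization of the error bound]
\label{lem:local}
Let $T$ be maximal monotone with $T^{-1}(0)\ne\emptyset$, and let $d(z):=\dist(z,T^{-1}(0))$. Suppose that, for some $\kappa,\epsilon>0$, we have $d(z)\le\kappa\norm p$ whenever $p\in T(z)$, $d(z)\le\epsilon$, and $\norm p\le\epsilon$. Then~\eqref{eq:eb} holds with the same $\kappa$ and with $\delta=\epsilon/(4(1+\kappa)^2)$.
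\end{lem}
\begin{proof}
Let $p\in T(z)$ with $\norm p\le\delta$. Since $\delta\le\epsilon$, it suffices to show that $d(z)\le\epsilon$. Suppose not. Let $\hat z$ be the projection of $z$ onto the closed convex set $T^{-1}(0)$, and set $\omega:=\epsilon/d(z)<1$ and $z_\omega:=\hat z+\omega(z-\hat z)$. Then $d(z_\omega)=\norm{z_\omega-\hat z}=\epsilon$. By Minty's theorem~\cite{BC}, we can write $z_\omega=z'+p'$ with $p'\in T(z')$. Monotonicity gives
\[
\ip{p'}{z'-\hat z}\ge0,\qquad \ip{p'-p}{z'-z}\ge0 .
\]
The first inequality implies $\norm{z'-\hat z}^2+\norm{p'}^2\le\epsilon^2$. The hypothesis thus applies to $(z',p')$, and $\epsilon\le\norm{p'}+d(z')\le(1+\kappa)\norm{p'}$. On the other hand, adding the two inequalities with weights $1-\omega$ and $\omega$, and using $\norm{z'-z}\le\epsilon+d(z)\le2d(z)$, we get
\[
\norm{p'}^2\le\omega\norm p\,\norm{z'-z}\le2\epsilon\delta=\frac{\epsilon^2}{2(1+\kappa)^2}.
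\]
This is a contradiction.
\end{proof}

\end{document}
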